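\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Concentration inequalities using well-chosen moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
We ask which $p$ moments of bounded independent random variables one should know in order to bound the tail of their sum. The loss of an inequality is the least $\kappa$ such that its threshold at level $e^{-u}$ exceeds the Chernoff threshold of the true distributions by at most $\kappa u$, for all $u$, all distributions and any number of summands. With the first $p$ moments, the smallest possible loss is of order $1/p$. We give an explicit inequality that uses $p$ moments of non-consecutive orders and has loss $O(p^{-3})$. For power moments this rate is optimal among monotone inequalities, and optimal up to a factor $\ln p$ among all inequalities. If the expectations of any $p$ functions may be used, the optimal order is exactly $p^{-4}$. Values of the moment-generating function itself are less useful than well-chosen power moments: they give order $1/(p^{2}\ln p)$.

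\section{Introduction}

Many concentration inequalities for a sum $S_n=X_1+\dots+X_n$ of independent random variables are obtained from the Chernoff bound, by estimating the moment-generating functions in terms of a few moments. For summands with values in $[0,1]$, \cite{hoeffding} uses the mean and \cite{bennett} adds the variance. \cite{light} extends both inequalities to the first $p$ moments, introduces a measure of the usefulness of each further moment, and computes the limit of his Hoeffding type bound as $p\to\infty$. In this line of work the list of known moments is given, and the aim is to use it well.\footnote{See also \cite{bj}, \cite{pinelis}, \cite{prw} and \cite{mtb}. \cite{bbt} extend Light's inequalities to partly dependent summands. The largest moment-generating function compatible with the first $p$ moments is described by the Markov--Krein theorem \citep{ks}, and \cite{pm} study the worst-case Chernoff exponent for a general given list of moments.}

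In this paper we choose the list. If only $p$ moments of each summand can be kept, as when distributions are stored in compressed form \citep{gan}, should they be the first $p$? We are not aware of earlier work on this question, and the answer is no.

Our benchmark is the Chernoff bound with full knowledge of the distributions. It states that $\P(S_n>Q(u))\le e^{-u}$ for all $u>0$, where
\begin{equation}\label{eq:Q}
Q(u)=\inf_{\theta>0}\Big\{\sum_{i=1}^n\theta\ln\E e^{X_i/\theta}+\theta u\Big\}.
\end{equation}
An inequality has loss at most $\kappa$ if its threshold never exceeds $Q(u)+\kappa u$. The extra term does not grow with $n$, and has the same form as the term $u/3$ in Bernstein's inequality. The table gives the order of the smallest loss that can be achieved with $p$ numbers per summand. Monotone inequalities are those whose threshold increases with the moments, so that upper bounds on the moments are enough to apply them.

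\begin{center}
\begin{tabular}{lcc}
\hline
Information on each summand & Monotone inequalities & All inequalities\\
\hline
The first $p$ moments & $p^{-1}$ & $p^{-1}$\\
Initial moments and values of $\E e^{sX}$ & $p^{-2}$ & $p^{-2}/\ln p$\\
The best $p$ power moments & $p^{-3}$ & between $p^{-3}/\ln p$ and $p^{-3}$\\
The best $p$ expectations $\E f_j(X)$ & $p^{-4}$ & $p^{-4}$\\
\hline
\end{tabular}
\end{center}

The lower bounds apply to every valid inequality, however it is proved. So for large $p$, the loss in the last two rows is smaller than that of any inequality based on the first $p$ moments, including the optimal one. The inequality behind the third row is explicit. We construct a polynomial $P$ with at most $p$ monomials, all with positive coefficients, and a number $\eps=O(p^{-3})$, such that
\[
\P\Big(S_n>\inf_{\theta>\eps}\Big\{\sum_{i=1}^n\theta P^{-1}\big(\E P(X_i/\theta)\big)+(\theta+\eps)u\Big\}\Big)\le e^{-u}
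\]
and the threshold is at most $Q(u)+2\eps u$ (see Theorem \ref{thm:power}). The same polynomial serves for all $n$, all $u$ and all distributions.

The first row is a baseline. It is in keeping with the fact that the first $p$ moments determine a distribution to within $O(1/p)$ in Wasserstein distance \citep{kv}. The improvements come from approximating exponential functions with few terms, whereas the usual problem is to do so with low degree (see, e.g., \cite{aa}).

\section{Main results}

Section \ref{sec:mgf} contains two-sided bounds on the moment-generating function. Section \ref{sec:power} treats power moments and Section \ref{sec:general} treats general expectations.

Unless stated otherwise, random variables take values in $[0,1]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For $\theta>0$ let
\[
F_X(\theta)=\theta\ln\E e^{X/\theta}.
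\]
This function is continuous and non-increasing, with values in $[0,1]$.

\subsection{Bounds on the moment-generating function}\label{sec:mgf}

Let $P$ be a polynomial with non-negative coefficients and $P'(0)>0$, and let $P^{-1}$ be the inverse of its restriction to $[0,\infty)$. Define
\[
B_X(P,\theta)=\theta P^{-1}\big(\E P(X/\theta)\big).
\]
This is an increasing function of the moments of $X$ whose orders occur in $P$. To compare it with $F_X$ we use a classical fact \citep{pratt}, which follows from Jensen's inequality for the convex function $\psi\circ\phi^{-1}$.

\begin{lemma}\label{lem:pratt}
Let $\phi,\psi\in C^2[0,1]$ have positive derivatives, and suppose that $\phi''/\phi'\le\psi''/\psi'$. Then $\phi^{-1}(\E\phi(X))\le\psi^{-1}(\E\psi(X))$.
\end{lemma}

\cite{light} bounds $\E e^{sX}$ by a Taylor polynomial plus an estimate of the remainder. Lemma \ref{lem:pratt} lets us omit the remainder at the price of a shift in $\theta$.

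\begin{proposition}\label{prop:taylor}
Let $p\ge2$ and $e_p(t)=\sum_{k=0}^pt^k/k!$. For all $\theta>0$,
\[
F_X\Big(\theta+\frac1{p-1}\Big)\le B_X(e_p,\theta)\le F_X(\theta).
\]
If $p\ge3$ and $\theta\ge6/(p-2)$, then $1/(p-1)$ can be replaced by $2^{2-p}$.
\end{proposition}

We now thin out the exponential series. Fix an integer $m\ge2$ and let
\[
H(x)=\max\big(m^{-3/4}x^{7/8},\,m^{-3}x^2\big),\qquad x\ge0.
\]
Put $k_0=0$, $h_i=\max(1,\lfloor H(k_i)\rfloor)$ and $k_{i+1}=k_i+2h_i$, and let $N$ be the first index with $k_N\ge m^3$. For $0\le i<N$, the block $[k_i,k_{i+1}]$ assigns the weight $h_i/3+1/(6h_i)$ to each of its endpoints and the weight $4h_i/3-1/(3h_i)$ to its midpoint. The points $0$ and $k_N$ each receive an extra weight $1/2$. Let $w_k$ be the total weight of the integer $k$, and set
\[
P_m(t)=\sum_{k\ge0}w_k\frac{t^{k+1}}{(k+1)!}.
\]

\begin{theorem}\label{thm:sparse}
There is an absolute constant $A\ge2$ such that the following hold for all $m\ge2$.

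(i) $P_m$ has at most $162m+3$ monomials, and
\begin{equation}\label{eq:index}
\Big|\frac{P_m''(t)}{P_m'(t)}-1\Big|\le\frac{At}{m^3}\qquad\text{for }0\le t\le m^3/3.
\end{equation}

(ii) Let $\eps_m=2A/m^3$. For every $X$ and every $\theta>\eps_m$,
\[
F_X(\theta+\eps_m)\le B_X(P_m,\theta)\le F_X(\theta-\eps_m).
\]
\end{theorem}

\textbf{The approach.} The series for $e^t$ is dominated by about $\sqrt t$ terms around $k=t$, and these terms vary smoothly with $k$. When $t$ is well below $m^2$, the blocks near $t$ are shorter than $\sqrt t$. The weights, a discrete form of Simpson's rule, then reproduce the sum accurately. For larger $t$ the blocks are longer and $P_m'(t)$ need not be close to $e^t$. Its logarithmic derivative is still close to $1$, because $\ln P_m'(e^\xi)$ is convex in $\xi$, and this is all that Lemma \ref{lem:pratt} requires.

\subsection{Concentration inequalities: power moments}\label{sec:power}

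Let $f=(f_1,\dots,f_p)$ be bounded Borel functions on $[0,1]$. A \emph{bound based on $f$} is a function $R(u;\mu_1,\dots,\mu_n)\in[-\infty,\infty]$, defined for all $n\ge1$, $u>0$ and $\mu_i\in\mathbb R^p$, such that
\[
\P\big(S_n>R(u;\E f(X_1),\dots,\E f(X_n))\big)\le e^{-u}
\]
whenever $X_1,\dots,X_n$ are independent. It is \emph{monotone} if it is non-decreasing in each coordinate of each $\mu_i$. Its \emph{loss} is the least $\kappa\in[0,\infty]$ such that
\[
R(u;\E f(X_1),\dots,\E f(X_n))\le Q(u)+\kappa u
\]
for all $n$, $u$ and $X_1,\dots,X_n$, with $Q$ as in (\ref{eq:Q}). Let $\kappa(f)$ be the infimum of the losses of all bounds based on $f$, and let $\kappa^+(f)\ge\kappa(f)$ be the infimum over monotone bounds. Adding functions to the list cannot increase either number. Both can be described without reference to sums.

\begin{proposition}\label{prop:loss}
Let $0\le\kappa<\infty$.

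(i) We have $\kappa(f)\le\kappa$ if and only if
\begin{equation}\label{eq:shift}
F_Y(\theta+\kappa)\le F_X(\theta)\qquad\text{for all }\theta>0
\end{equation}
whenever $\E f(Y)=\E f(X)$. We have $\kappa^+(f)\le\kappa$ if and only if (\ref{eq:shift}) holds whenever $\E f(Y)\le\E f(X)$ coordinatewise.

(ii) If (\ref{eq:shift}) holds and $X,Y$ take values in a common interval of length $D$, then
\[
\ln\frac{\E e^{sY}}{\E e^{sX}}\le\kappa s^2D\qquad\text{for all }s>0.
\]
\end{proposition}

\begin{theorem}\label{thm:power}
Let $p\ge2$.

(i) For $f=(x,x^2,\dots,x^p)$ we have $1/(4p)\le\kappa(f)\le\kappa^+(f)\le1/(p-1)$.

(ii) Let $X_1,\dots,X_n$ be independent, let $m\ge2$ and $u>0$, and put
\[
R_m(u)=\inf_{\theta>\eps_m}\Big\{\sum_{i=1}^nB_{X_i}(P_m,\theta)+(\theta+\eps_m)u\Big\}.
\]
Then $\P(S_n>R_m(u))\le e^{-u}$ and $R_m(u)\le Q(u)+2\eps_mu$. Moreover, there are positive integers $\lambda_1,\dots,\lambda_p$ with $\kappa^+(x^{\lambda_1},\dots,x^{\lambda_p})\le Cp^{-3}$.

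(iii) For all positive real numbers $\lambda_1,\dots,\lambda_p$,
\[
\kappa^+(x^{\lambda_1},\dots,x^{\lambda_p})\ge\frac c{p^3}\qquad\text{and}\qquad\kappa(x^{\lambda_1},\dots,x^{\lambda_p})\ge\frac c{p^3\ln p}.
\]
\end{theorem}

\begin{remark}
(i) For summands on $[0,b]$, apply the results to $X_i/b$; the extra term becomes $\kappa bu$. For the lower tail, use the moments of $1-X_i/b$.

(ii) A finite loss is already a real restriction. For uniform summands, the factor $C_p$ in Theorem 2 of \cite{light} is at least $(\E X^2/\E X)^2=4/9$. The resulting threshold is therefore at least $n/2+\sqrt{2nu/9}$, while Bernstein's estimate gives $Q(u)\le n/2+\sqrt{nu/6}+u/3$. So that Hoeffding type inequality has infinite loss for every $p$.
\end{remark}

\subsection{Concentration inequalities: generalized moments}\label{sec:general}

The next theorem determines how much any $p$ expectations can achieve.

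\begin{theorem}\label{thm:general}
Let $p\ge2$.

(i) There are bounded Borel functions $f=(f_1,\dots,f_p)$ with $\kappa^+(f)\le Cp^{-4}$.

(ii) Every $f=(f_1,\dots,f_p)$ satisfies $\kappa(f)\ge 1/(16(p+1)^4)$.
\end{theorem}

\begin{remark}\label{rem:nonlinear}
Part (ii) remains true if $\E f(X)$ is replaced by any summary of the distribution of $X$ with values in $\mathbb R^p$ that is continuous in total variation. So cumulants and other continuous nonlinear summaries cannot improve the order $p^{-4}$.
\end{remark}

\textbf{The approach.} For part (i) we approximate $e^{s(x-a)}$, for all $s$ and $a$, from a single space of small dimension. The approximation must be very accurate near $a$ and may be rough far from $a$. We use a Taylor polynomial near $a$, and sums of Gaussian bumps on intervals of geometrically growing length to the right of $a$. Separate functions for every position of $a$ would be too many. We therefore add up distant translates of each function, with weights that grow exponentially, but more slowly than $e^{sx}$. The unwanted translates are then small compared with $1$ to the left of $a$, and small compared with $e^{s(x-a)}$ to the right.

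Since $Q$ is built from the moment-generating function, one might expect its values to be the best data. They are worse than well-chosen power moments.

\begin{theorem}\label{thm:mgf}
For $p\ge2$, let $\mathcal M_p$ consist of the lists $(x,\dots,x^j,e^{s_1x},\dots,e^{s_{p-j}x})$ with $0\le j\le p$ and $s_i>0$. Then
\[
\frac c{p^2}\le\inf_{f\in\mathcal M_p}\kappa^+(f)\le\frac C{p^2}\qquad\text{and}\qquad\frac c{p^2\ln p}\le\inf_{f\in\mathcal M_p}\kappa(f)\le\frac C{p^2\ln p}.
\]
\end{theorem}

\section{Conclusions}

To come within $\kappa u$ of the Chernoff threshold one needs of order $\kappa^{-1}$ consecutive moments. Of order $\kappa^{-1/3}$ well-chosen moments suffice, and of order $\kappa^{-1/4}$ generalized moments are necessary and sufficient. These are worst-case statements. We have not optimized the constants, and we do not claim a numerical gain for small $p$. One entry of the table is not settled: for non-monotone bounds based on power moments, our upper and lower estimates differ by a factor $\ln p$. Theorem \ref{thm:mgf} shows that dropping monotonicity can gain such a factor.

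\section{Proofs}

\subsection{Proofs of the results in Section \ref{sec:mgf}}

\begin{proof}[Proof of Proposition \ref{prop:taylor}]
Let $\phi(x)=e_p(x/\theta)$ and $t=x/\theta$. Since $e_p'=e_p''+t^{p-1}/(p-1)!$,
\[
\frac{\phi'(x)}{\phi''(x)}=\theta+\frac{\theta t^{p-1}}{(p-1)!\,e_p''(t)}.
\]
The last term is non-negative. It is at most $x/(p-1)$, because $e_p''(t)\ge t^{p-2}/(p-2)!$. Since $e_p''\ge1$, it is also at most $\theta^{2-p}/(p-2)!$, and this is at most $(e/6)^{p-2}\le2^{2-p}$ when $\theta(p-2)\ge6$. Now compare $\phi$ with exponential functions by Lemma \ref{lem:pratt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The function $H$ is increasing, and $H(vx)\le v^2H(x)$ for $v\ge1$. The first term in its definition is the larger one when $x\le m^2$. Also $H(x)\le x$ on $[1,m^3]$, and $H(x)\ge x$ for $x\ge m^3$. Hence, for $1\le i<N$,
\begin{equation}\label{eq:block}
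k_{i+1}\le3k_i\qquad\text{and}\qquad H(x)/18\le h_i\le\max(1,H(x))\quad\text{on }[k_i,k_{i+1}].
\end{equation}
We have $h_0=h_1=1$, so $w_0=w_1=w_2=1$. Let $Z_t$ be a Poisson variable with mean $t$, and put
\[
W(t)=e^{-t}P_m'(t)=\E w_{Z_t},\qquad\text{so that}\qquad P_m''/P_m'-1=W'/W.
\]

\textbf{Step 1.} $P_m$ has at most $162m+3$ monomials.

\textbf{Proof of Step 1.} By (\ref{eq:block}), each block with $i\ge1$ contributes at least $1/9$ to $\int_0^\infty dx/H(x)=9m$. So $N\le81m+1$, and there are $2N+1$ monomials.

\textbf{Step 2.} Let $r(k)=\sum_{0\le j<k}\binom{k-1-j}3(w_j-1)$. The fourth forward difference of $r$ at $k$ is $w_k-1$. Moreover, $r(k)=0$ for $k\le6$, and $|r(k)|\le6H(k)^4$ for all $k$.

\textbf{Proof of Step 2.} The first claim follows from Pascal's rule, and the second from $w_0=w_1=w_2=1$. Let $d^{(i)}$ be the weights assigned by block $i$ minus the weights $(\frac12,1,\dots,1,\frac12)$ on the integers of that block. Then
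\[
w_j-1=\sum_id^{(i)}_j-1_{\{j>k_N\}}.
\]
Both sets of weights are symmetric about the midpoint, with total mass $2h_i$ and second moment $2h_i^3/3+h_i/3$ about it. Thus $d^{(i)}$ annihilates polynomials of degree at most three, and it contributes to $r(k)$ only if $k_i<k\le k_{i+1}$. If $h_i=1$, then $d^{(i)}=0$. Otherwise $h_i\le H(k)$, and the contribution is at most $4h_i(2h_i)^3/6\le6H(k)^4$ in absolute value. For $k>k_N$ only the indicator contributes, and $|r(k)|\le k^4\le H(k)^4$.

\textbf{Step 3.} For all $t>0$,
\begin{equation}\label{eq:W}
|W(t)-1|\le CH(t)^4t^{-2}\qquad\text{and}\qquad|W'(t)|\le CH(t)^4t^{-5/2}.
\end{equation}

\textbf{Proof of Step 3.} We first check that $\E r(Z_t)^2\le CH(t)^8$. For $t\ge1$ this follows from $H(k)\le H(t)(1+k/t)^2$ and $\E(1+Z_t/t)^{16}\le C$. For $t\le1$ we use $H(k)\le k^2m^{-3/4}$ to get
\[
\E r(Z_t)^2\le36m^{-6}\sum_{k\ge7}k^{16}t^k/k!\le Cm^{-6}t^7=CH(t)^8.
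\]
The function $g(t)=\E r(Z_t)$ extends to an entire function. Differentiating in $t$ replaces $r$ by its forward difference, so $g^{(4)}=W-1$. For complex $z$,
\[
g(t+z)=\E\big[r(Z_t)e^{-z}(1+z/t)^{Z_t}\big]\qquad\text{and}\qquad\E\big|e^{-z}(1+z/t)^{Z_t}\big|^2=e^{|z|^2/t}.
\]
By the Cauchy--Schwarz inequality, $|g(t+z)|\le CH(t)^4$ on the circle $|z|=\sqrt t$. Cauchy's estimates for $g^{(4)}(t)$ and $g^{(5)}(t)$ give (\ref{eq:W}).

\textbf{Step 4.} Inequality (\ref{eq:index}) holds.

\textbf{Proof of Step 4.} For $t\le m^2$, (\ref{eq:W}) reads $|W-1|\le C(t/m^2)^{3/2}$ and $|W'|\le Ct/m^3$. This proves (\ref{eq:index}) for $t\le c_0m^2$, where $c_0$ is a small absolute constant.

Since $W>0$ and $W'(0)=0$, any finite set of values of $m$ is covered by enlarging $A$. So we may assume that $\tau>2$ and $H(\tau)\ge1$ for all $\tau\in T:=[c_0m^2/3,m^3]$. On $T$ we have $c\sqrt\tau\le H(\tau)\le C\tau^2/m^3$. We claim that
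\begin{equation}\label{eq:logW}
|\ln W(\tau)|\le CH(\tau)^2/\tau\le C\tau^3/m^6\qquad\text{for }\tau\in T.
\end{equation}
The upper bound on $\ln W$ follows from (\ref{eq:W}) and $\ln(1+x^2)\le2x$ for $x\ge0$. For the lower bound, let block $i$ contain $\tau$. This block has a point $k\in[\tau,\tau+h_i]$ with $w_k\ge h_i/3$, and $k\le3\tau$. We have $k!\le e\sqrt k(k/e)^k$ and $k\ln(k/\tau)-k+\tau\le(k-\tau)^2/\tau$. With (\ref{eq:block}), these give
\[
W(\tau)\ge\frac{h_i}{3e\sqrt k}\,e^{-h_i^2/\tau}\ge c\,e^{-H(\tau)^2/\tau}.
\]
As $H(\tau)^2/\tau\ge c$, this proves (\ref{eq:logW}).

Now let $c_0m^2\le t\le m^3/3$ and $\delta=t/m^3$, so that $te^{\pm\delta}\in T$. The function
\[
K(\xi)=\ln P_m'(te^\xi)=te^\xi+\ln W(te^\xi)
\]
is convex, because $P_m'$ has non-negative coefficients. So $K'(0)$ lies between the difference quotients of $K$ over $[-\delta,0]$ and $[0,\delta]$. By (\ref{eq:logW}),
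\[
|K'(0)-t|\le t\delta+\frac{Ct^3}{m^6\delta}\le\frac{Ct^2}{m^3}.
\]
Since $K'(0)=tP_m''(t)/P_m'(t)$, this completes Step 4 and the proof of (i).

(ii) Let $\phi(x)=P_m(x/\theta)$ and $v=\eps_m/\theta<1$. For $x\in[0,1]$ we have $x/\theta\le m^3/3$, so (\ref{eq:index}) gives
\[
\frac1{1+v}\le1-\frac v2\le\theta\frac{\phi''(x)}{\phi'(x)}\le1+\frac v2\le\frac1{1-v}.
\]
Thus $\phi''/\phi'$ lies between $1/(\theta+\eps_m)$ and $1/(\theta-\eps_m)$, and Lemma \ref{lem:pratt} applies.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:power}}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
(i) Let $\bar F(\theta;\mu)$ be the supremum of $F_Y(\theta)$ over all $Y$ with $\E f(Y)=\mu$, or with $\E f(Y)\le\mu$ in the monotone case. Put
\[
R(u;\mu_1,\dots,\mu_n)=\inf_{\theta>0}\Big\{\sum_i\bar F(\theta;\mu_i)+\theta u\Big\}.
\]
At $\mu_i=\E f(X_i)$ this is at least $Q(u)$. So $R$ is a bound based on $f$, and it is monotone in the second case. If (\ref{eq:shift}) holds for all the relevant pairs, then $\bar F(\theta+\kappa;\E f(X_i))\le F_{X_i}(\theta)$, and the loss of $R$ is at most $\kappa$.

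Conversely, let $R$ have finite loss $\kappa'$. Suppose that $\E f(Y)=\E f(X)$, or that $R$ is monotone and $\E f(Y)\le\E f(X)$. Then
\[
R(u;\E f(Y),\dots,\E f(Y))\le R(u;\E f(X),\dots,\E f(X))\le nF_X(\theta)+(\theta+\kappa')u.
\]
For independent copies $Y_i$ of $Y$, the variable $Y_1+\dots+Y_n-nF_X(\theta)$ is therefore stochastically dominated by an exponential variable with mean $\theta+\kappa'$. For $\theta'>\theta+\kappa'$ we obtain
\[
\exp\Big(\frac{n(F_Y(\theta')-F_X(\theta))}{\theta'}\Big)\le\frac{\theta'}{\theta'-\theta-\kappa'}.
\]
Letting $n\to\infty$ gives $F_Y(\theta')\le F_X(\theta)$. The claim follows from the continuity of $F_Y$.

(ii) Translate the interval to $[0,D]$, which preserves (\ref{eq:shift}), and put $s'=s/(1+\kappa s)$. Using (\ref{eq:shift}) at $\theta=1/s$,
\[
\ln\E e^{sY}\le\ln\E e^{s'Y}+(s-s')D\le\frac{s'}s\ln\E e^{sX}+\kappa s^2D\le\ln\E e^{sX}+\kappa s^2D.
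\]
\end{proof}

The next lemma supplies pairs of distributions for the lower bounds. The product in its second part follows the classical method of \cite{lk} for M\"untz systems.

\begin{lemma}\label{lem:pairs}
There is an absolute constant $C_1$ with the following property. Let $p\ge2$, $\lambda_0=0$, $\lambda_1,\dots,\lambda_p\ge0$ and $\sigma>0$. In each of the two cases below, there are $k\in[\sigma,2\sigma]$ and real random variables $U,V$ in a common interval of length $C_1p\Gamma/\sigma$ that satisfy $\E e^{kV}\ge e^{2\Gamma}\E e^{kU}$ and the stated condition.

(a) $\Gamma=1$, and $\E e^{\lambda_jV}\le\E e^{\lambda_jU}$ for all $j$.

(b) $\Gamma=\ln p$, and $\E e^{\lambda V}-\E e^{\lambda U}$ vanishes at $\lambda_0,\dots,\lambda_p$, counted with multiplicity.
\end{lemma}

\begin{proof}
In each case we construct a non-zero signed measure $\nu$ of total mass zero. The laws of $V$ and $U$ are its normalized positive and negative parts.

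(a) Let $h=\sigma/(2p+2)$. Some interval $(k-h,k+h)\subset[\sigma,2\sigma]$ contains no $\lambda_j$. Put $\ell=4/h$, $\alpha=e^{(k-h)\ell}$ and $\beta=e^{(k+h)\ell}$. Define $\nu$ on $\{0,\ell,2\ell,3\ell\}$ by
\begin{equation}\label{eq:four}
\int e^{\lambda\xi}\,\nu(d\xi)=-(z-1)(z-\alpha)(z-\beta),\qquad z=e^{\lambda\ell}.
\end{equation}
This vanishes at $\lambda=0$ and is non-positive at every $\lambda_j$. At $\lambda=k$ we have $1\le\alpha,\beta\le\alpha\beta=z^2$. The positive part of $\nu$ then contributes at least $\beta z^2=e^4z^3$, and the negative part contributes $z^3+(\alpha+\beta+\alpha\beta)z\le4z^3$. Finally, $e^4/4>e^2$ and $3\ell=24(p+1)/\sigma$.

(b) Let $h=\sigma/(7p+7)$. There is a $k\in[\sigma,2\sigma]$ such that, for every $j\ge1$, the interval $(k-jh,k+jh)$ contains fewer than $j$ of the numbers $\lambda_0,\dots,\lambda_p$. Otherwise $[\sigma,2\sigma]$ is covered by finitely many intervals that violate this condition. By Vitali's covering lemma, a disjoint subfamily has total length at least $\sigma/3$, which gives the contradiction $\sigma/3\le2h(p+1)$. So we can list the numbers $(\lambda_i-k)/h$ as $\gamma_1,\dots,\gamma_{p+1}$, with $|\gamma_j|\ge j$.

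Let $\tau_j$ be the symmetric triangular density on $[-4/|\gamma_j|,4/|\gamma_j|]$, and let $\mu$ be the convolution of the finite signed measures $\tau_j-\gamma_j^{-2}\tau_j''$. It is supported in $[-\ell_0,\ell_0]$ with $\ell_0\le C\ln p$, and
\[
\Phi(z):=\int e^{z\xi}\mu(d\xi)=\prod_{j=1}^{p+1}\Big(1-\frac{z^2}{\gamma_j^2}\Big)\Big(\frac{\sinh(2z/\gamma_j)}{2z/\gamma_j}\Big)^2.
\]
For real $v$ we have $(1+v^2)\sin^2(2v)/(2v)^2\le1$. This is clear for $|v|\ge1$, and for $|v|<1$ the left side is at most $(1+\tan^2v)\cos^2v$. Hence $|\Phi|\le1$ on the imaginary axis, and convolution with $\mu$ is a contraction on $L^2(\mathbb R)$.

Let $\rho(\xi)=1/\cosh(\xi/7)$. For real $x$ and complex $|\zeta|\le1$ we have $|\cosh(x+\zeta)|\ge e^{-1}\cos(1)\cosh x$. Cauchy's estimate therefore gives $|\rho^{(n)}|\le6\,n!\,7^{-n}\rho$. The coefficient of $z^{2n}$ in $\prod_j(1+z^2/\gamma_j^2)$ is at most the corresponding coefficient $\pi^{2n}/(2n+1)!$ of $\sinh(\pi z)/(\pi z)$. Consequently
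\[
\prod_j\Big(1-\gamma_j^{-2}\frac{d^2}{d\xi^2}\Big)\rho\ge\Big(1-6\sum_{n\ge1}\frac{(\pi/7)^{2n}}{2n+1}\Big)\rho\ge\frac\rho3.
\]
Convolving with the $\tau_j$ shows that $\mu*\rho\ge0$.

Put $\psi=\mu*(\rho1_{[-\ell_1,\ell_1]})$, which is supported in $[-\ell_0-\ell_1,\ell_0+\ell_1]$. Its negative part satisfies $\psi^-\le|\mu*(\rho1_{\{|\xi|>\ell_1\}})|$. By the Cauchy--Schwarz inequality and the contraction property,
\[
\int\psi^-\le C\sqrt{\ell_0+\ell_1}\,e^{-\ell_1/7}.
\]
Take $\ell_1$ to be a large absolute multiple of $\ln p$. Then $\int\psi^-\le p^{-2}$ and $\int\psi^+\ge\int\psi=\int_{-\ell_1}^{\ell_1}\rho\ge1$. Let $\nu(d\xi)=e^{-k\xi}\psi(h\xi)\,d\xi$. Its Laplace transform is $\Phi((\lambda-k)/h)$ times an entire function, so it has the required zeros, including $\lambda_0=0$. Its support lies in an interval of length $2(\ell_0+\ell_1)/h\le Cp\ln p/\sigma$. Finally, $\E e^{kV}/\E e^{kU}=\int\psi^+/\int\psi^-\ge p^2$.
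\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
(i) If $\E f(Y)\le\E f(X)$, then $B_Y(e_p,\theta)\le B_X(e_p,\theta)$. So the upper bound follows from Propositions \ref{prop:taylor} and \ref{prop:loss}.

For the lower bound, let $x_j=(1+\cos(j\pi/p))/4\in[0,1/2]$ for $0\le j\le p$. Lagrange interpolation gives $q(1)=\sum_jc_jq(x_j)$ for all polynomials $q$ of degree at most $p$, where $(-1)^jc_j>0$. Take for $q$ the Chebyshev polynomial of degree $p$ evaluated at $4x-1$. This shows that $\sum_j|c_j|=q(1)\le6^p$. The normalized positive and negative parts of $\delta_1-\sum_jc_j\delta_{x_j}$ are thus the laws of variables $Y$ and $X$ with the same first $p$ moments, with $\P(Y=1)\ge6^{-p}$ and $X\le1/2$. For $\kappa=\kappa(f)$, (\ref{eq:shift}) gives
\[
1-(\theta+\kappa)p\ln6\le F_Y(\theta+\kappa)\le1/2.
\]
Letting $\theta\to0$ yields $\kappa\ge1/(2p\ln6)>1/(4p)$.

(ii) Theorem \ref{thm:sparse}(ii) gives $Q(u)\le R_m(u)\le Q(u)+2\eps_mu$. As in (i), it also gives $\kappa^+\le2\eps_m$ for the list of monomials of $P_m$. For large $p$ take $m=\lfloor(p-3)/162\rfloor$. For the remaining $p$ use (i).

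(iii) Apply Lemma \ref{lem:pairs} with $\sigma=C_1^2p^2\Gamma$, using case (a) for $\kappa^+$ and case (b) for $\kappa$. After a common translation, $U$ and $V$ lie in $[-D,0]$, where $D=1/(C_1p)$. Let $X=e^U$ and $Y=e^V$, which lie in an interval of length $D$. Then $\E Y^{\lambda_j}\le\E X^{\lambda_j}$ for all $j$, with equality in case (b). On $[-D,0]$ we have $\xi\le e^\xi-1\le\xi+D^2/2$, so
\[
\ln\frac{\E e^{kY}}{\E e^{kX}}\ge2\Gamma-\frac{kD^2}2\ge2\Gamma-\sigma D^2=\Gamma.
\]
By Proposition \ref{prop:loss}, the loss is at least $\Gamma/(4\sigma^2D)=1/(4C_1^3p^3\Gamma)$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:general}}

We first record how accurately an exponential function has to be approximated.

\begin{lemma}\label{lem:sandwich}
Let $\theta,\eps>0$, $s=1/(\theta+2\eps)$, $\eta=\eps s$ and $a=F_X(\theta)$. Write $y=s(x-a)$. Let $q$ be a Borel function that satisfies, at each $x\in[0,1]$, at least one of the conditions
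\[
\text{(A)}\quad|q(x)-e^y|\le\frac\eta{13}\min(y^2,1),\qquad\qquad\text{(B)}\quad y\ge3\ \text{ and }\ e^{-\eta y/3}\le\frac{q(x)}{e^y}\le e^{\eta y/3}.
\]
If $\E q(Y)=\E q(X)$, then $F_Y(\theta+3\eps)\le F_X(\theta)$.
\end{lemma}

\begin{proof}
Note that $\eta\le1/2$. Let $G_\tau(y)=1+\tau(e^{y/\tau}-1)$, so that $G_1(y)=e^y$. We claim that $G_{1+\eta}(y)\le q(x)\le G_{1-\eta}(y)$. For $1/2\le\tau\le3/2$,
\[
-\frac{\partial G_\tau(y)}{\partial\tau}=\int_0^{y/\tau}ve^v\,dv\ge\frac{\min(y^2/\tau^2,1)}{2e}\ge\frac{\min(y^2,1)}{13},
\]
which proves the claim under (A). Under (B) it follows from the inequalities, valid for $y\ge3$,
\[
G_{1+\eta}(y)\le e^{\eta+y-2\eta y/3}\le e^{y-\eta y/3},\qquad G_{1-\eta}(y)\ge e^{-2\eta+y+\eta y}\ge e^{y+\eta y/3}.
\]
Now $(1-\eta)/s=\theta+\eps$ and $F_X(\theta+\eps)\le a$. Therefore
\[
\E G_{1+\eta}(s(Y-a))\le\E q(Y)=\E q(X)\le\E G_{1-\eta}(s(X-a))\le1.
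\]
As $(1+\eta)/s=\theta+3\eps$, this means that $F_Y(\theta+3\eps)\le a$.
\end{proof}

The next lemma combines two known devices: writing an exponential kernel as a positive mixture of Gaussians, as in \cite{performer}, and summing Gaussians over a lattice, as in \cite{ms}.

\begin{lemma}\label{lem:gauss}
Let $L\ge1$, $\Delta>0$ and $\lambda=\ln(1+1/\Delta)$. There is a space $\mathcal U(L,\Delta)\subset C[0,1]$ of dimension at most $C(1+\lambda+\sqrt{L\lambda})$ that contains, for every $t\in[0,L]$, a function $g$ with $e^{tv}\le g(v)\le e^{tv+\Delta}$ on $[0,1]$.
\end{lemma}

\begin{proof}
For $h>0$ and $M\ge0$, let $J$ be the set of integers $j$ with $-M-h\le jh\le2\sqrt L+M+h$. Let $\mathcal U$ be the span of the functions $\exp(-(\sqrt Lv-jh)^2/2)$, $j\in J$, and put $\Theta(\xi)=\sum_{j\in J}e^{-(\xi-jh)^2/2}$. Expanding the squares shows that $e^{tv}\Theta(\sqrt Lv+t/\sqrt L)$ belongs to $\mathcal U$. So it suffices to arrange that $\max\Theta/\min\Theta\le e^\Delta$ on $[0,2\sqrt L]$.

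If $\Delta\ge2$, take $h=\sqrt\Delta$ and $M=0$. Then $e^{-\Delta/8}\le\Theta\le1+\sqrt{2\pi}/h\le3$, which suffices, and $|J|\le3+2\sqrt{L/\Delta}\le3+C\sqrt{L\lambda}$.

If $\Delta<2$, take $M=5\sqrt\lambda$ and $h=1/M$. By Poisson summation,
\[
\frac h{\sqrt{2\pi}}\sum_{j\in\mathbb Z}e^{-(\xi-jh)^2/2}=1+2\sum_{n\ge1}e^{-2\pi^2n^2M^2}\cos(2\pi n\xi/h).
\]
The terms with $j\notin J$ contribute at most $2e^{-M^2/2}$ to the left side. Since $e^{-\lambda}\le\min(\Delta,2/3)$, we get $|h\Theta/\sqrt{2\pi}-1|\le5e^{-M^2/2}\le\Delta/8$, which suffices. Here $|J|\le3+10\sqrt{L\lambda}+50\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general} and Remark \ref{rem:nonlinear}]
(i) Let $0<\eps\le10^{-3}$. We construct a space $\mathcal V$ of bounded Borel functions on $[0,1]$, of dimension at most $C\eps^{-1/4}$, such that
\begin{equation}\label{eq:goal}
F_Y(\theta+3\eps)\le F_X(\theta)\qquad\text{for all }\theta>0
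\end{equation}
whenever $\E q(Y)=\E q(X)$ for all $q\in\mathcal V$. A basis of $\mathcal V$, together with its negatives, then has $\kappa^+\le3\eps$ by Proposition \ref{prop:loss}. This proves (i) for large $p$, and Theorem \ref{thm:power}(i) covers the remaining $p$.

Put $L_i=2^{i+1}\ln(1/\eps)$ for $i\ge0$, and $d=\lceil24L_0\rceil$. For each $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le1/\eps$, let
\[
\ell_i=L_i/\sigma\qquad\text{and}\qquad\Delta_i=\eps\sigma L_i/6.
\]
A \emph{cell} of level $i$ is an interval $[j\ell_i,(j+1)\ell_i)$ with $j\in\mathbb Z$. A \emph{piece} of level $i$ is a function on $\mathbb R$ that equals $g(x/\ell_i-j)$ on such a cell and vanishes elsewhere. Here we allow $g\in\mathcal U(2L_i,\Delta_i)$ if $\ell_i\le1$, and at level $0$ we always allow $g$ to be a polynomial of degree at most $d$. For a piece $\phi$ of level $i$, define
\begin{equation}\label{eq:extend}
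\tilde\phi(x)=\sum_{k\in\mathbb Z}e^{10kL_i}\phi(x-22k\ell_i),\qquad0\le x\le1.
\end{equation}
Let $\mathcal V$ be spanned by all these functions, for all $\sigma$, and by the polynomials of degree at most $d$.

\textbf{Step 1.} We have $\dim\mathcal V\le C\eps^{-1/4}$.

\textbf{Proof of Step 1.} Replacing $j$ by $j+22$ multiplies $\tilde\phi$ by a constant. So for each pair $(\sigma,i)$ only $22$ cells have to be counted. There are $O(\ln^2(1/\eps))$ pairs, and $\Delta_i\ge\eps/6$. Lemma \ref{lem:gauss} gives
\[
\dim\mathcal V\le C\ln^3(1/\eps)+C\sum_\sigma\ \sum_{i:\,\ell_i\le1}\sqrt{L_i\ln(1+1/\Delta_i)}.
\]
With $\varrho=\sigma\sqrt\eps$ we have $L_i=\eps^{-1/2}\varrho\ell_i$ and $\Delta_i=\varrho^2\ell_i/6$. Since $\ln(1+x)\le4\min(x^{1/4},x^{3/4})$, each summand is at most
\[
C\eps^{-1/4}\ell_i^{1/8}\min(\varrho,1/\varrho)^{1/4}.
\]
Both $\ell_i$ and $\varrho$ run through geometric progressions with ratio $2$, so the sum is at most $C\eps^{-1/4}$.

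\textbf{Step 2.} Let $1\le s\le1/(2\eps)$, $\eta=\eps s$, $a\in[0,1]$ and $y=s(x-a)$. Then some $q\in\mathcal V$ satisfies (A) or (B) at every $x\in[0,1]$.

\textbf{Proof of Step 2.} Choose $\sigma$ with $\sigma\le s<2\sigma$. Let $z_i=\ell_i(\lfloor a/\ell_i\rfloor+2)$, so that $\ell_i<z_i-a\le2\ell_i$.

The interval $I=[z_0-3\ell_0,z_0)$ consists of three cells of level $0$. We have $|y|\le4L_0$ on $I$, $y\le-L_0$ to its left, and $y\ge L_0$ to its right. On these three cells take the pieces equal to $e_d(y)$. Then
\begin{equation}\label{eq:local}
|e_d(y)-e^y|\le\min(y^2,1)\sum_{k>d}\frac{(4L_0)^k}{k!}\le2^{-d}\min(y^2,1)\le\eps^2\min(y^2,1)\qquad\text{on }I.
\end{equation}

For each $i$ with $\ell_i\le1$, the interval $[z_i,z_{i+1})$ consists of one or two cells of level $i$, and $L_i\le y\le8L_i$ on it. These intervals cover the part of $[0,1]$ to the right of $I$. Since $s\ell_i\le2L_i$, Lemma \ref{lem:gauss} provides on each such cell a piece $\phi$ with
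\begin{equation}\label{eq:far}
e^y\le\phi(x)\le e^{y+\Delta_i}\le e^{y+\eta y/6}.
\end{equation}

Let $q$ be the sum of $\tilde\phi$ over all the chosen pieces. We estimate the terms with $k\ne0$ in (\ref{eq:extend}). A chosen piece of level $i$ is supported in $[a-2\ell_i,a+4\ell_i]$, and its absolute value is at most $e^{9L_i}$. A term with $k\le-1$ is therefore supported to the left of $I$ and is bounded by $e^{-L_i}$. A term with $k\ge1$ is supported where $x\ge a+20k\ell_i$, which is to the right of $I$. There $y\ge20kL_i$, so the term is bounded by $e^{(10k+9)L_i}\le e^{y-L_i}$. The terms coming from one piece have disjoint supports, there are at most five pieces of each level, and $5\sum_ie^{-L_i}\le10\eps^2$. Hence the sum of all terms with $k\ne0$ vanishes on $I$. It is bounded by $10\eps^2$ to the left of $I$ and by $10\eps^2e^y$ to the right.

Recall that $\eta\ge\eps$ and $\eps\le10^{-3}$. On $I$, condition (A) follows from (\ref{eq:local}). To the left of $I$ we have $y\le-1$ and $|q-e^y|\le11\eps^2\le\eta/13$, so (A) holds again. To the right of $I$ we have $y\ge3$ and $\eta y\ge3\eps$, and (\ref{eq:far}) gives
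\[
e^{-\eta y/3}\le1-10\eps^2\le q/e^y\le e^{\eta y/6}+10\eps^2\le e^{\eta y/3}.
\]
This is (B), and Step 2 is proved.

For $\theta<1/2$, (\ref{eq:goal}) follows from Step 2 and Lemma \ref{lem:sandwich}. For $\theta\ge1/2$ it follows from the last assertion of Proposition \ref{prop:taylor}, because $d\ge14$ and $2^{2-d}\le\eps$.

(ii) Let $m=p+1$. There is a non-zero signed measure $\nu=\sum_{j=0}^m\nu_j\delta_{j/m}$ that annihilates $1,f_1,\dots,f_p$, since these are $p+1$ linear conditions on $p+2$ unknowns. Let $l$ be an index that maximizes $|\nu_j|e^{2j^2}$, and choose the sign of $\nu$ so that $\nu_l>0$. Let $Y$ and $X$ have the normalized positive and negative parts of $\nu$ as their laws. Then $\E f(Y)=\E f(X)$. For $s=4ml$ and every $j$,
\[
|\nu_j|e^{sj/m}=|\nu_j|e^{2j^2}e^{2l^2}e^{-2(j-l)^2}\le\nu_le^{sl/m}e^{-2(j-l)^2}.
\]
Since $\sum_{i\ne0}e^{-2i^2}<1/e$, we get $\E e^{sY}\ge e\,\E e^{sX}$. In particular $s>0$. Proposition \ref{prop:loss} now gives $\kappa(f)\ge s^{-2}\ge1/(16m^4)$.

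For Remark \ref{rem:nonlinear} we use the topological Radon theorem \citep{bb}: a continuous map from a $(p+1)$-dimensional simplex to $\mathbb R^p$ takes the same value at two points of disjoint faces. It yields two disjointly supported laws on $\{0,1/m,\dots,1\}$ with the same summary. Their difference serves as $\nu$. The rest is unchanged, because the proof of Proposition \ref{prop:loss} does not use the linearity of the summary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mgf}]
\textbf{Step 1.} The lower bounds hold.

\textbf{Proof of Step 1.} Let $f\in\mathcal M_p$, and let $\lambda_1,\dots,\lambda_p$ consist of $j$ zeros and $s_1,\dots,s_{p-j}$. Apply Lemma \ref{lem:pairs}(b) with $\sigma=C_1p\ln p$, and translate $U$ and $V$ into $[0,1]$. The zero of order $j+1$ at the origin makes their first $j$ moments equal, so $\E f(V)=\E f(U)$. Proposition \ref{prop:loss} gives $\kappa(f)\ge2\ln p/(2\sigma)^2\ge c/(p^2\ln p)$.

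For $\kappa^+$, take the measure (\ref{eq:four}) with $\sigma=48(p+1)$, so that $\ell=1/6$, and translate it to the points $x_i=1/2+i/6$, $0\le i\le3$. The exponential moments are ordered as required. For $g(x)=x^r$ with $1\le r\le p$, put $d_i=g(x_{i+1})-g(x_i)\ge0$. Then $d_1\le(4/3)^pd_0\le\alpha d_0/2$, because $\alpha\ge e^{8(p+1)}$. Hence
\[
\int g\,d\nu=-d_2+(\alpha+\beta)d_1-\alpha\beta d_0\le0.
\]
So $\E f(V)\le\E f(U)$, and Proposition \ref{prop:loss} gives $\kappa^+(f)\ge\sigma^{-2}$.

\textbf{Step 2.} The upper bounds hold.

\textbf{Proof of Step 2.} By Theorem \ref{thm:power}(i) we may assume that $p$ is large. Let $m=\lfloor p/4\rfloor$. Suppose that $f$ contains $x^j$ and $e^{x/(j\eps)}$ for $1\le j\le m$, and that $\E f(Y)\le\E f(X)$. If $\theta\le m\eps$, choose $j\le m$ with $\theta\le j\eps\le\theta+\eps$. Then
\begin{equation}\label{eq:grid}
F_Y(\theta+\eps)\le F_Y(j\eps)\le F_X(j\eps)\le F_X(\theta).
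\end{equation}
With $\eps=6/(m(m-2))\ge2^{2-m}$, Proposition \ref{prop:taylor} covers all $\theta>m\eps$. Hence $\kappa^+(f)\le\eps\le C/p^2$.

For $\kappa$, take instead $h=\frac12\ln m$ and $\eps=1/(m^2h)$, and add to the list the functions $e^{jhx}$, $1\le j\le2m$. Suppose that $\E f(Y)=\E f(X)$. We prove (\ref{eq:goal}). The case $\theta\le m\eps$ follows from (\ref{eq:grid}), and the case $\theta\ge1/2$ from Proposition \ref{prop:taylor}. In the remaining case use the notation of Lemma \ref{lem:sandwich}. Then $1\le s\le mh$, so $s=(j+\alpha)h$ with $0\le j\le m$ and $0\le\alpha<1$.

Let $w=e^{h(x-1)}\in[m^{-1/2},1]$, so that $e^y$ is a constant multiple of $w^jw^\alpha$. The binomial series gives $w^\alpha=1-\sum_{n\ge1}c_n(1-w)^n$, with $c_n\ge0$ and $\sum_nc_n\le1$. Truncating it at $n=m$ causes a relative error of at most $\delta=\sqrt m\,e^{-\sqrt m}$. So some linear combination $g$ of $1,e^{hx},\dots,e^{2mhx}$ satisfies $|g-e^y|\le\delta e^y$ on $[0,1]$. Define $q$ by $q''=s^2g$, $q(a)=1$ and $q'(a)=s$. Then $q$ is a linear combination of $1$ and the functions in $f$, and
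\[
|q-e^y|\le\delta(e^y-1-y).
\]
The right side is at most $20\delta s\min(y^2,1)$ for $-s\le y\le3$, and at most $\delta e^y$ for $y\ge3$. For large $m$ we have $\delta\le\eps/260$, so (A) holds in the first range and (B) in the second. Lemma \ref{lem:sandwich} gives (\ref{eq:goal}), and therefore $\kappa(f)\le3\eps\le C/(p^2\ln p)$.
\end{proof}

\end{document}
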